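# Why does maximum likelihood work with informative labels? Consistency and asymptotic normality from one identity

Claude

*Autonomous unpublished manuscript*

## Abstract

In semi-supervised learning, the probability that a sample is labeled may depend on its class. Sportisse et al. (2023) estimate these probabilities by maximum likelihood and show that, for a fixed classifier, the estimator is consistent and asymptotically normal. We derive both conclusions from one exact identity for the score. The only limit theorems needed are the law of large numbers, the central limit theorem and Slutsky's lemma. The proof drops one of the original assumptions, allows a misspecified classifier and gives an error bound at finite sample sizes. We also revisit the identification statement of the same paper. It is false as printed, and we prove it under the completeness condition that its original proof invokes.

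## 1. Introduction

Annotators often favor some classes over others. The labels are then missing not at random (MNAR) in the sense of Rubin (1976), and the labeled sample misrepresents the population. Sportisse et al. (2023) study the self-masked case, in which a sample of class $k$ is labeled with a probability $\phi_k$ that does not depend on its features. They correct the bias by weighting with $1/\phi_k$, so their method requires an estimate of the vector $\phi$.

Their theory rests on two statements. Proposition 4.4, which takes up most of their mathematical appendix, says that the maximum likelihood estimator of $\phi$ is consistent and asymptotically normal for a fixed classifier. It is our main subject. Proposition 2.2 says that the joint distribution of features, labels and missingness is identified.

The existing routes to the first statement go through general asymptotic theory. Sportisse et al. verify the hypotheses of two theorems on M-estimators from van der Vaart (2000). The shortest general alternative we know is the convexity method of Hjort and Pollard (1993). For a related label-shift estimator, Garg et al. (2020) prove consistency with a metric entropy bound. We use instead the fact that each factor of the likelihood is affine in $\phi$ and at most one. The algebraic device comes from Owen's (1990) analysis of empirical likelihood (see Section 3.2 for a comparison).

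This paper makes the following contributions:

- We give a short, self-contained proof of consistency and asymptotic normality. It involves no Taylor remainder, uniform law of large numbers or theorem on convergence of minimizers.
- We show that a single matrix inequality, obtained by counting the labeled samples, replaces the separate proofs of convexity, identifiability and nonsingularity of the information.
- We give a counterexample to the printed identification statement and prove the corrected one. The argument for this last proof is known, and we claim no simplification over its label-shift version.

## 2. Self-masked labels

### 2.1. Setting

Let $(x_i,y_i,r_i)_{i\ge1}$ be independent copies of $(x,y,r)$. The features $x$ take values in an arbitrary measurable space, the label $y$ belongs to $\mathcal C=\{1,\dots,K\}$, and $r\in\{0,1\}$. We always observe $x$ and $r$, and we observe $y$ only when $r=1$. Consider the following assumptions.

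**A1.** Every class can be labeled: $\pi:=\min_k\mathbb P(r=1,y=k)>0$.

**A2.** The mechanism is self-masked: $r$ and $x$ are independent given $y$.

The true mechanism is $\phi^0_k:=\mathbb P(r=1\mid y=k)$. Assumption A1 only says that these numbers are defined and positive, as they are in the setting of Sportisse et al. (2023).

We write $\|\cdot\|$ for the Euclidean norm, $e_1,\dots,e_K$ for the canonical basis of $\mathbb R^K$, and $A\succeq B$ when $A-B$ is positive semidefinite.

### 2.2. When is the joint distribution identified?

The joint distribution is *identified* if no other distribution satisfying A2 gives the same law to the observed data. Knowing that law is equivalent to knowing the measures

$$
\nu(A):=\mathbb P(x\in A),\qquad \mu_k(A):=\mathbb P(x\in A,\ y=k,\ r=1),\quad k\in\mathcal C.
$$

Proposition 2.2 of Sportisse et al. (2023) asserts identification under A2 alone. Its proof also invokes the completeness condition of Miao et al. (2019):

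**A3.** If $g:\mathcal C\to\mathbb R$ satisfies $\mathbb E[g(y)\mid x,r=1]=0$ almost surely given $r=1$, then $g=0$.

That proof describes the condition as positivity of $p(y\mid x)$. Positivity is not enough.

**Remark 2.1 (Self-masking alone does not identify).** Take $K=3$, $x\in\{0,1\}$ and $\mathbb P(x=1\mid y=k)=k/4$. Consider two self-masked distributions:

| | class proportions | mechanism |
|---|---|---|
| $P$ | $(1/3,\,1/3,\,1/3)$ | $(1/2,\,1/2,\,1/2)$ |
| $P'$ | $(1/4,\,1/2,\,1/4)$ | $(2/3,\,1/3,\,2/3)$ |

Both give $\mathbb P(r=1,y=k)=1/6$ for every $k$, so they have the same $\mu_k$. Both give $\mathbb P(x=1)=1/2$, so they have the same $\nu$. The observed data cannot distinguish them, although every $p(y\mid x)$ is positive and $x$ depends on $y$.

**Proposition 2.2 (Identification under completeness).** *Assume A1 and A2. If A3 holds, the joint distribution of $(x,y,r)$ is identified. If $\phi_k^0<1$ for all $k$, then A3 is also necessary.*

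The proof is in Appendix A. It avoids the odds ratios of the original proof by using the linear independence argument of Garg et al. (2020, Lemma 1). Identification through completeness goes back to D'Haultfœuille (2010), and Beppu and Morikawa (2023, Theorem 3.4) treat necessity for categorical variables.

## 3. Estimating the mechanism

### 3.1. The likelihood for a fixed classifier

Fix a parameter $\theta$, and let $q(x):=(p(k\mid x;\theta))_{k\in\mathcal C}$ be the probability vector returned by the classifier. Up to terms free of $\phi\in\Phi:=[0,1]^K$, the negative observed log-likelihood is

$$
\ell_\theta(\phi)=-\sum_{i=1}^n\log f_i(\phi),\qquad
f_i(\phi):=\begin{cases}\phi_{y_i}&\text{if } r_i=1,\\[2pt] \sum_k q_k(x_i)(1-\phi_k)&\text{if } r_i=0.\end{cases}
$$

Each $f_i$ maps $\Phi$ into $[0,1]$ and is affine, with gradient

$$
a_i:=\begin{cases}e_{y_i}&\text{if } r_i=1,\\ -q(x_i)&\text{if } r_i=0.\end{cases}
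$$

The estimator $\hat\phi^L$ is any measurable choice of a minimizer of $\ell_\theta$ over $\Phi$. The product $\prod_i f_i$ is continuous on the cube $\Phi$ and positive at its center. A minimizer therefore exists, and $f_i(\hat\phi^L)>0$ for all $i\le n$.

The target is the *oracle point* $\phi^\star$, a minimizer over $\Phi$ of the population criterion $\mathbb E[-\log f_1(\phi)]$. We keep the interiority assumption of Sportisse et al. (2023).

**A4.** The oracle point belongs to $(0,1)^K$.

Their other assumption, that differentiation and integration commute, is not needed. Define

$$
s_i:=\frac{a_i}{f_i(\phi^\star)},\qquad
\bar s_n:=\frac1n\sum_{i=1}^n s_i,\qquad
I:=\mathbb E[s_1s_1^\top],\qquad
m_n:=\min_k\frac1n\sum_{i=1}^n\mathbf 1_{\{r_i=1,\,y_i=k\}}.
$$

### 3.2. Main result

The proofs for this section are in Appendix B.

**Proposition 3.1 (Strong consistency and limit law of $\hat\phi^L$).** *Fix any $\theta$ and assume A1 and A4. Whenever $m_n>0$,*

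$$
\|\hat\phi^L-\phi^\star\|\le\frac{\|\bar s_n\|}{m_n}.\tag{1}
$$

*Moreover, $\hat\phi^L\to\phi^\star$ almost surely, the matrix $I$ satisfies $I\succeq\pi\,\mathrm{Id}$, and*

$$
\sqrt n\,(\hat\phi^L-\phi^\star)\xrightarrow{\ d\ }\mathcal N(0,I^{-1}).
$$

**Remark 3.2 (What is estimated).** Suppose that A2 holds, that $q(x)$ is the true conditional law of $y$ given $x$, and that $\phi^0\in(0,1)^K$. Then $\phi^0$ is an oracle point (Appendix B.2), so Proposition 3.1 holds with $\phi^\star=\phi^0$.

For a misspecified classifier the covariance is still $I^{-1}$, but the limit may differ from $\phi^0$. For example, in Remark 2.1, data drawn from $P$ and analyzed with the classifier of $P'$ lead to the mechanism of $P'$.

**Remark 3.3 (Restricting the parameter set).** Sportisse et al. (2023) work on a compact box inside $(0,1)^K$. Our proof is unchanged if $\ell_\theta$ is minimized over any closed convex subset of $\Phi$ that has $\phi^\star$ in its interior. For (1) and consistency, it is enough that the subset contains $\phi^\star$.

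**Comparison with earlier proofs.** The original proof computes the Hessian and proves one lemma on identifiability and another on the Fisher information. It then checks a uniform law of large numbers and differentiability in quadratic mean, and applies Theorems 5.7 and 5.39 of van der Vaart (2000).

The method of Hjort and Pollard (1993, Theorem 2.1) is lighter. It still needs a second-order expansion with a controlled remainder and a check of positive definiteness. It also relies on two lemmas, one turning pointwise convergence of random convex functions into uniform convergence, and one comparing minimizers. The proof below needs none of these as a separate step.

The closest argument is that of Owen (1990). Indeed,

$$
\ell_\theta(\phi^\star+h)-\ell_\theta(\phi^\star)=-\sum_{i=1}^n\log(1+s_i^\top h)
$$

has the form of the dual criterion of empirical likelihood, and our identity (2) is the rearrangement he uses to bound the Lagrange multiplier. His setting allows unbounded variables. He assumes a nonsingular covariance, controls the denominators through $\max_i\|s_i\|$ to obtain a preliminary rate, and then expands a second time with a remainder.

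Here the denominators are at most one on the whole parameter set, and the labeled samples contribute a diagonal matrix. This gives inequality (3), which yields both consistency and nonsingularity. The limit law then follows from the same identity, without a second expansion. The passage from (3) to (1) is the usual error bound for a strongly convex function.

## 4. Conclusion

For a fixed classifier, the asymptotics of the estimated mechanism reduce to a difference of two reciprocals and a count of labeled samples. Like the original proposition, our result does not cover joint estimation of $\theta$ and $\phi$. Remark 2.1 shows that such an extension needs a further identifying condition.

## References

Beppu, K. and Morikawa, K. Verifiable identification condition for nonignorable nonresponse data with categorical instrumental variables. arXiv:2304.02270, 2023.

D'Haultfœuille, X. A new instrumental method for dealing with endogenous selection. *Journal of Econometrics*, 154(1):1–15, 2010.

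Garg, S., Wu, Y., Balakrishnan, S., and Lipton, Z. C. A unified view of label shift estimation. *NeurIPS*, 2020. arXiv:2003.07554.

Hjort, N. L. and Pollard, D. Asymptotics for minimisers of convex processes. Technical report, 1993. arXiv:1107.3806.

Miao, W., Liu, L., Tchetgen Tchetgen, E., and Geng, Z. Identification, doubly robust estimation, and semiparametric efficiency theory of nonignorable missing data with a shadow variable. arXiv:1509.02556, revised version, 2019.

Owen, A. B. Empirical likelihood ratio confidence regions. *Annals of Statistics*, 18(1):90–120, 1990.

Rubin, D. B. Inference and missing data. *Biometrika*, 63(3):581–592, 1976.

Sportisse, A., Schmutz, H., Humbert, O., Bouveyron, C., and Mattei, P.-A. Are labels informative in semi-supervised learning? Estimating and leveraging the missing-data mechanism. arXiv:2302.07540, 2023.

van der Vaart, A. W. *Asymptotic Statistics*. Cambridge University Press, 2000.

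## Appendix A. Proof of Proposition 2.2

*Proof.* For every measurable set $A$ we have $\sum_k g(k)\mu_k(A)=\mathbb E[r\,g(y)\mathbf 1_{\{x\in A\}}]$. Hence A3 says exactly that $\mu_1,\dots,\mu_K$ are linearly independent.

By A1 and A2, $\mathbb P(x\in\cdot\,,\,y=k)=\mu_k/\phi^0_k$. Summing over $k$ gives

$$
\nu=\sum_{k=1}^K\frac{\mu_k}{\phi^0_k}.
$$

Any self-masked distribution with the same observed law also satisfies A1, so its mechanism solves the same equation. Under A3 the solution is unique. The unobserved part of the joint distribution is then determined too, since

$$
\mathbb P(x\in\cdot\,,\ y=k,\ r=0)=(1/\phi^0_k-1)\,\mu_k .
$$

Conversely, suppose that all $\phi_k^0<1$ and that $\sum_k g(k)\mu_k=0$ for some $g\ne0$. Keep the labeled parts $\mu_k$, and replace the unlabeled parts by $(1/\phi^0_k-1+t\,g(k))\,\mu_k$. For small $t>0$ these measures are nonnegative and their sum is unchanged, so they define a distribution with the same observed law. It satisfies A2, because the labeled and unlabeled parts of each class are proportional. It differs from the original distribution, because $g\neq0$ and no $\mu_k$ is zero. ∎

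## Appendix B. Proofs for Section 3

### B.1. Proof of Proposition 3.1

*Proof.* Choose $\delta>0$ with $\phi^\star\in[\delta,1-\delta]^K$. Then $f_i(\phi^\star)\ge\delta$ and $\|a_i\|\le1$, so $\|s_i\|\le1/\delta$. Likewise, the gradient $a_1/f_1$ of $\log f_1$ is bounded by $2/\delta$ within distance $\delta/2$ of $\phi^\star$. We may therefore differentiate the population criterion under the expectation. Its gradient vanishes at the interior minimizer $\phi^\star$, which gives $\mathbb E[s_1]=0$.

*The identity.* Put $h:=\hat\phi^L-\phi^\star$. Since $f_i$ is affine,

$$
\frac1{f_i(\phi^\star)}-\frac1{f_i(\hat\phi^L)}=\frac{a_i^\top h}{f_i(\phi^\star)f_i(\hat\phi^L)} .
$$

Multiply by $a_i$ and average over $i$. As $\nabla\ell_\theta=-\sum_i a_i/f_i$, we obtain

$$
\bar s_n+\frac1n\nabla\ell_\theta(\hat\phi^L)=J_nh,
\qquad
J_n:=\frac1n\sum_{i=1}^n\frac{a_ia_i^\top}{f_i(\phi^\star)f_i(\hat\phi^L)}.\tag{2}
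$$

Every term of $J_n$ is positive semidefinite and has its denominator in $(0,1]$. Keeping only the labeled samples gives

$$
J_n\succeq\frac1n\sum_{i:\,r_i=1}e_{y_i}e_{y_i}^\top\succeq m_n\,\mathrm{Id}.\tag{3}
$$

*Consistency.* Moving from the minimizer $\hat\phi^L$ toward $\phi^\star$ cannot decrease $\ell_\theta$. Thus $h^\top\nabla\ell_\theta(\hat\phi^L)\le0$, even if $\hat\phi^L$ lies on the boundary. By (3) and (2),

$$
m_n\|h\|^2\le h^\top J_nh\le h^\top\bar s_n\le\|h\|\,\|\bar s_n\|,
$$

which proves (1). By the strong law of large numbers, $\bar s_n\to0$ and $m_n\to\pi>0$ almost surely. Hence $h\to0$ almost surely.

*Asymptotic normality.* Since $f_i(\hat\phi^L)=f_i(\phi^\star)(1+s_i^\top h)$, we have

$$
J_n=\frac1n\sum_{i=1}^n\frac{s_is_i^\top}{1+s_i^\top h},
\qquad
\max_{i\le n}|s_i^\top h|\le\frac{\|h\|}{\delta}\to0\quad\text{almost surely}.
$$

The $s_i$ are bounded, so the strong law gives $J_n\to I$ almost surely. Passing to the limit in (3) yields $I\succeq\pi\,\mathrm{Id}$.

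Almost surely, for all large $n$, the matrix $J_n$ is invertible and $\hat\phi^L$ is an interior point, so that $\nabla\ell_\theta(\hat\phi^L)=0$. Identity (2) then reads

$$
\sqrt n\,h=J_n^{-1}\sqrt n\,\bar s_n .
$$

The central limit theorem gives $\sqrt n\,\bar s_n\xrightarrow{d}\mathcal N(0,I)$. By Slutsky's lemma, $\sqrt n\,h\xrightarrow{d}\mathcal N(0,I^{-1})$. ∎

### B.2. The oracle point for a well-specified classifier

*Proof of the claim in Remark 3.2.* Given $x_1$, the event $\{r_1=1,\,y_1=k\}$ has probability $q_k(x_1)\phi_k^0$, and the event $\{r_1=0\}$ has probability $\sum_kq_k(x_1)(1-\phi^0_k)$. The denominators therefore cancel in

$$
\mathbb E\Big[\frac{a_1}{f_1(\phi^0)}\,\Big|\,x_1\Big]=\sum_{k=1}^Kq_k(x_1)\,e_k-q(x_1)=0 .
$$

Using $\log t\le t-1$, we get for every $\phi\in\Phi$

$$
\mathbb E\Big[\log\frac{f_1(\phi)}{f_1(\phi^0)}\Big]\le\mathbb E\Big[\frac{a_1}{f_1(\phi^0)}\Big]^\top(\phi-\phi^0)=0 .
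$$

Thus $\phi^0$ minimizes the population criterion. ∎
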